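# Optimal Composition of Differentially Private Yes/No Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much privacy is lost over $k$ yes/no answers, each of which is $(\epsilon,\delta)$-differentially private. The result strictly improves the optimal composition theorem for general mechanisms, and shows that for binary outputs advanced composition needs no slack in $\delta$. Without slack, the total $\epsilon$ has a phase transition at an explicit value of $\delta$. It grows linearly with a logarithmic correction below this value, grows like $k^{1/3}$ at it, and is bounded above it. Adaptive and non-adaptive questioning differ in all three cases.

## I. Introduction

### A. Background

Randomised Response (RR), due to Warner [1], protects a respondent by randomising their answer to a sensitive yes/no question. Holohan, Leith and Mason [2] found the RR mechanism of least estimator variance under $(\epsilon,\delta)$-differential privacy. Depending on the parameters, it is either Warner's symmetric mechanism or a one-sided mechanism that reveals one of the two truthful values with probability $\delta$. The first never reveals anything with certainty, and the second makes no use of $\epsilon$.

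A yes/no answer therefore forces a choice between two kinds of leakage. The general composition theorems allow for both kinds in every round. This raises a question: how much privacy can $k$ yes/no answers actually cost?

### B. Our Results

We solve this problem for all $k$, $\epsilon>0$ and $0<\delta<1$. The worst-case surveyor uses Warner's mechanism until the likelihood ratio leaves a shrinking interval, and a one-sided mechanism from then on.

No composition theorem can give a total $\delta$ below $1-(1-\delta)^k$. For general mechanisms, and even for those with three outputs, this value requires a total $\epsilon$ of $k\epsilon$. For two outputs we prove a square-root bound instead. We also find the growth of the least total $\epsilon$ at this value. It depends on the threshold
$$\delta^*=\frac{(e^\epsilon-1)^2}{(e^\epsilon+1)^2+4}$$
as follows, where $v$, $\theta$, $\eta$ and $\epsilon_\infty$ are explicit constants.

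| | Adaptive questions | Questions fixed in advance |
|---|---|---|
| $\delta<\delta^*$ | $vk+\frac{3}{2\theta}\ln k+O(1)$ | $vk+\frac1{2\theta}\ln k+O(1)$ |
| $\delta=\delta^*$ | $(1+o(1))\,(3\pi^2\eta^2k/4)^{1/3}$ | $\ln k+O(1)$ |
| $\delta>\delta^*$ | $\epsilon_\infty+o(1)$ | $0$ for all large $k$ |

### C. Related Work

Advanced composition is due to Dwork, Rothblum and Vadhan [3]. The optimal general bound is due to Kairouz, Oh and Viswanath [4], and was extended to unequal parameters in [5]. Sharper bounds are known for mechanisms with a given trade-off function [6], a bound on total variation [7], or several simultaneous privacy constraints [8]. These give no improvement for the class of binary mechanisms, whose worst-case guarantee in a single round is the general one.

The closest work is that of Dong, Durfee and Rogers [9] on exponential mechanisms. They reduce composition to a recursion over extremal mechanisms and exhibit a cost of adaptivity. Our first step follows the same plan. The extreme points of the one-bit $(\epsilon,\delta)$-private mechanisms appear in [2] and [10], where they are used for estimation. The one-sided design goes back to Mangat [11].

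Our recursion is a saturating equation of Fisher–KPP type, similar to that of Brunet and Derrida [12]. The factor $3/2$ is the analogue of Bramson's correction [13], and the cube root is the analogue of Kesten's scale for branching Brownian motion with absorption [14]. From that literature we borrow comparison with killed linear equations [15] and a two-level barrier [16]. The estimates we need are proved here.

### D. Structure of Paper

Sections II and III set up the problem, and Section IV contains two preliminary lemmas. The exact composition theorem is in Section V. Sections VI, VII and VIII treat $\delta$ below, at and above the threshold. Section IX concludes.

## II. Randomised Response

### A. Design Matrices

As in [2], an RR mechanism is given by a design matrix
$$\begin{pmatrix}p_{00}&1-p_{00}\\1-p_{11}&p_{11}\end{pmatrix},$$
where $p_{jj}$ is the probability of answering $j$ when the truthful value is $j$. Fix $\epsilon>0$ and $0<\delta<1$, and put
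$$s=1-\delta,\qquad \lambda=-\ln s,\qquad p=\frac{e^\epsilon+\delta}{e^\epsilon+1},\qquad q=1-p,\qquad \eta=\ln\frac pq .$$
Then $p=e^\epsilon q+\delta$ and $s=(e^\epsilon+1)q$. Direct calculation shows that
$$4pq-s^2\ \text{ has the sign of }\ \delta-\delta^*. \tag{1}$$

We write $W$ for Warner's mechanism $(p_{00},p_{11})=(p,p)$. We write $Z$ and $Z'$ for the one-sided mechanisms $(1,\delta)$ and $(\delta,1)$.

### B. Repeated Questioning

**Definition 1 (Survey).** A *survey* of length $k$ has $k$ rounds. In each round the surveyor chooses a design matrix, which may depend on the earlier answers, and the respondent answers using fresh randomness. A survey is *fixed* if the matrices do not depend on the answers. The law of the $k$ answers is denoted by $P$ when the truthful value is $1$, and by $Q$ when it is $0$.

**Remark:** Any mechanism with two outputs, restricted to a pair of neighbouring datasets, is a design matrix. Our results therefore also apply to yes/no queries on a database. Surveyors who randomise their choices are covered by conditioning on their coins.

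## III. Differential Privacy

A design matrix is $(\epsilon,\delta)$-differentially private when it lies in the region of feasibility $\mathcal R\subset[0,1]^2$, defined by
$$\begin{aligned}p_{11}&\le e^\epsilon(1-p_{00})+\delta,& p_{00}&\le e^\epsilon(1-p_{11})+\delta,\\ 1-p_{00}&\le e^\epsilon p_{11}+\delta,& 1-p_{11}&\le e^\epsilon p_{00}+\delta.\end{aligned}$$
All surveys below use matrices from $\mathcal R$. Since
$$\max_E\,\bigl(P(E)-e^xQ(E)\bigr)=1-\sum_y\min\{P(y),e^xQ(y)\},$$
we define, for $a,b\ge0$,
$$M_k(a,b)=\inf_{\text{surveys}}\ \sum_{y\in\{0,1\}^k}\min\{aP(y),bQ(y)\}.$$

**Definition 2 (Optimal Composition).** For $x\ge0$, let $\delta_k(x)=1-M_k(1,e^x)$. By the symmetry of $\mathcal R$, this is the least $\delta'$ for which every survey of length $k$ is $(x,\delta')$-differentially private. Let
$$\epsilon_k=\min\{x\ge0:\delta_k(x)=1-s^k\}.$$
We define $\delta_k^{\rm fix}(x)$ and $\epsilon_k^{\rm fix}$ in the same way for fixed surveys.

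Using $Z$ in every round shows that $\delta_k(x)\ge\delta_k^{\rm fix}(x)\ge1-s^k$.

For mechanisms with arbitrary outputs, the optimal bound is $\delta_k^{\rm gen}(x)=1-V_k(1,e^x)$, where
$$V_k(a,b)=q^k\sum_{j=0}^k\binom kj\min\{ae^{j\epsilon},be^{(k-j)\epsilon}\}; \tag{2}$$
see [4, Theorem 3.3] and [5, Theorem 1.5]. It equals $1-s^k$ only when $x\ge k\epsilon$.

**Remark:** Three outputs already force $x\ge k\epsilon$. The mechanism with output laws $(\delta,e^\epsilon q,q)$ and $(0,q,p)$ is $(\epsilon,\delta)$-differentially private. Repeat it $k$ times, and let $E$ be the event that the first output occurs at least once or the second occurs every time. Then $P(E)-e^xQ(E)=1-s^k+q^k(e^{k\epsilon}-e^x)$.

## IV. Preliminary Results

The first lemma reduces each round to three choices. Let $\mathcal C$ be the set of concave, non-decreasing functions on $[0,\infty)^2$ that are homogeneous of degree one and vanish on the axes. A design matrix $D$ acts on $\mathcal C$ by
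$$Df(a,b)=f\bigl(p_{11}a,(1-p_{00})b\bigr)+f\bigl((1-p_{11})a,p_{00}b\bigr).$$
These operators preserve order and commute with one another. In particular,
$$Wf(a,b)=f(pa,qb)+f(qa,pb),\qquad Zf(a,b)=f(sa,b),\qquad Z'f(a,b)=f(a,sb).$$

**Lemma 1.** *If $f\in\mathcal C$, then $\min_{D\in\mathcal R}Df=\min\{Wf,Zf,Z'f\}$ pointwise.*

*Proof.* Exchanging the two answers does not change $Df$, so we may assume $p_{00}+p_{11}\ge1$. This part of $\mathcal R$ is the pentagon with vertices $(0,1)$, $(\delta,1)$, $(p,p)$, $(1,\delta)$ and $(1,0)$. As $Df(a,b)$ is concave in $(p_{00},p_{11})$, its minimum is at a vertex. The first and last vertices give $f(a,b)$, which is at least $Zf(a,b)$. ∎

The second lemma concerns the recursion that will solve our problem. Define
$$Tf(x)=\frac{pf(x-\eta)+qf(x+\eta)}s,\qquad U_0(x)=\min\{1,e^x\},\qquad U_{k+1}=\min\{U_0,TU_k\}. \tag{3}$$
Let $L_t$ be the random walk from $0$ with steps $\eta$ and $-\eta$, taken with probabilities $p$ and $q$.

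**Lemma 2.**

(a) *$U_k(x)$ is positive, continuous and non-decreasing in $x$, and non-increasing in $k$. Also $U_k(-x)=e^{-x}U_k(x)$.*

(b) *$U_k(x)=\min_\tau\mathbb E[s^{-\tau}U_0(x-L_\tau)]$, over stopping times $\tau\le k$.*

(c) *If $F_n\le U_n$ and $F_{t+1}\le\min\{U_0,TF_t\}$ for $n\le t<k$, then $F_k\le U_k$.*

(d) *If $x\ge0$ and $U_k(x)\ge s^j$ for an integer $j\ge0$, then $U_k(x+j\eta)=1$.*

*Proof.* Parts (a) and (c) follow by induction, since $T$ preserves order and $p=qe^\eta$. Part (b) holds because (3) is the backward induction for this stopping problem. For (d), monotonicity gives
$$U_k(x+\eta)\ge U_{k+1}(x+\eta)\ge\min\{1,U_k(x)/s\},$$
and we apply this $j$ times. ∎

## V. Optimal Composition for Yes/No Answers

We now solve the composition problem. Write $H_m=T^mU_0$.

**Theorem 1.** *For all $k$ and all $x\ge0$,*
$$\delta_k(x)=1-s^kU_k(x),\qquad \delta_k^{\rm fix}(x)=1-s^k\min_{m+i+j=k}s^{-j}H_m\bigl(x+(i-j)\lambda\bigr), \tag{4}$$
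*where $m,i,j$ are non-negative integers.*

*The following survey attains $\delta_k(x)$. With $n$ rounds remaining and log-likelihood ratio $L=\ln(P/Q)$ so far, use $W$ if $|x-L|<\epsilon_n$. The first time this fails, use $Z$ in all remaining rounds if $L\le x$, and $Z'$ in all remaining rounds otherwise.*

*Proof.* We have $M_0(a,b)=\min\{a,b\}$. The continuations after the two possible first answers can be chosen separately, so $M_{k+1}=\inf_DDM_k$. By Lemma 1 and induction, $M_k\in\mathcal C$ and
$$M_{k+1}=\min\{WM_k,ZM_k,Z'M_k\}. \tag{5}$$

We claim that the one-sided rounds can be postponed to the end, that is,
$$M_k=\min\{s^kM_0,WM_{k-1}\}. \tag{6}$$
This holds for $k=1$ because $\min\{ZM_0,Z'M_0\}=sM_0$. If it holds for $k$, then
$$ZM_k=\min\{s^kZM_0,\ WZM_{k-1}\},$$
and $WZM_{k-1}\ge WM_k$ by (5). The same is true of $Z'$. Substituting in (5) gives (6) for $k+1$.

By homogeneity, (6) says that $s^{-k}M_k(1,e^x)$ satisfies (3). This proves the first formula. Lemma 2(a) now shows that $U_n(z)=U_0(z)$ exactly when $|z|\ge\epsilon_n$. The stated survey therefore picks a minimising branch of (6) at each step.

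For a fixed survey, the sum defining $M_k(1,e^x)$ equals $D_1\cdots D_kM_0(1,e^x)$. As the operators commute, Lemma 1 lets us replace each in turn by $W$, $Z$ or $Z'$ without increasing this value. Finally,
$$W^mZ^iZ'^jM_0(1,e^x)=s^{m+i}H_m\bigl(x+(i-j)\lambda\bigr).\qquad∎$$

**Remark:** Recursion (3) evaluates $\delta_k(x)$ in $O(k^2)$ arithmetic operations.

Since $U_0(z+(i-j)\lambda)\ge s^jU_0(z)$, the second formula in (4) gives
$$1-s^kH_k(x)\le\delta_k^{\rm fix}(x)\le1-s^k\min_{m\le k}H_m(x). \tag{7}$$
We next compare Theorem 1 with the general bound.

**Corollary 1.**

(a) *If $k\ge3$ and $0\le x<k\epsilon$, then $\delta_k(x)<\delta_k^{\rm gen}(x)$.*

(b) *We always have $\delta_k^{\rm gen}(x)\le2\delta_k^{\rm fix}(x)$. The constant $2$ is best possible, even when both sides are required to be arbitrarily small.*

*Proof.* (a) By (2),
$$V_k(1,e^x)=V_{k-1}(p-\delta,qe^x)+V_{k-1}(q,(p-\delta)e^x).$$
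Replacing $p-\delta$ by $p$ strictly increases the $j=0$ term of the first summand, because $\epsilon-x<(k-1)\epsilon$. As $M_{k-1}\ge V_{k-1}$, we get $WM_{k-1}(1,e^x)>V_k(1,e^x)$. Also $s^k>V_k(1,e^x)$, because $x<k\epsilon$. Now apply (6).

(b) Write $\delta_k^{\rm gen}(x)=1-s^k(1-\Delta)$. By (2), $\Delta$ is the value attained by $k$ rounds with $p_{00}=p_{11}=e^\epsilon/(e^\epsilon+1)$. Hence $\delta_k^{\rm gen}(x)\le(1-s^k)+\Delta\le2\delta_k^{\rm fix}(x)$.

For sharpness, let $\Delta_m=1-s^mH_m(x)$. This is the value attained by $m$ rounds of $W$, so it is non-decreasing in $m$. By (7),
$$\delta_k^{\rm fix}(x)\le\max_{m\le k}\,\{(k-m)\delta+\Delta_m\}.$$
Let $\Gamma_t=\mathbb E(1-e^{x-N_t})_+$, where $N_t$ is normal with mean $t/2$ and variance $t$. Take $\epsilon=k^{-1/2}$ and $\delta=\Gamma_1/k$, and let $k\to\infty$. The central limit theorem gives $\Delta\to\Gamma_1$ and $\Delta_{\lfloor tk\rfloor}\to\Gamma_t$. So for each $t\in(0,1)$,
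$$\delta_k^{\rm gen}(x)\to1-e^{-\Gamma_1}(1-\Gamma_1),\qquad \limsup\delta_k^{\rm fix}(x)\le\max\{\Gamma_1+\Gamma_t,(2-t)\Gamma_1\}.$$
As $x\to\infty$ we have $\ln\Gamma_t\sim-x^2/(2t)$, so $\Gamma_1\to0$ and $\Gamma_t/\Gamma_1\to0$. Letting $t\to1$ completes the proof. ∎

The next result is advanced composition with no slack in $\delta$. Let $\mu=(p-q)\eta$, which is at most $\eta^2/2$.

**Theorem 2.** *Suppose $\ell>0$ satisfies $e^\ell\ge1+2\ell+\ell/(k\delta)$. Then*
$$\epsilon_k\le k\mu+\eta\sqrt{2k\ell}.$$

*Proof.* Let $x$ be the right-hand side, and put
$$Y_t=\frac{\sqrt{2\ell/k}}\eta\,(L_t-t\mu)-\frac{t\ell}k .$$
By Hoeffding's lemma, $e^{Y_t}$ is a supermartingale. For a stopping time $\tau\le k$ we also have $\mathbb EY_\tau=-\ell\,\mathbb E\tau/k$. Hence
$$\mathbb E[e^{Y_\tau}-1-Y_\tau]\le\ell\,\mathbb E\tau/k.$$
The integrand is non-negative, and $L_\tau>x$ implies $Y_\tau\ge\ell$. Therefore
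$$\mathbb P(L_\tau>x)\le\frac{\ell\,\mathbb E\tau}{k(e^\ell-1-\ell)}\le\frac{\delta\,\mathbb E\tau}{1+k\delta}.$$
Using $s^{-\tau}\ge1+\delta\tau$, we obtain
$$\mathbb E[s^{-\tau}U_0(x-L_\tau)]\ge1+\delta\,\mathbb E\tau-(1+k\delta)\,\mathbb P(L_\tau>x)\ge1.$$
So $U_k(x)=1$ by Lemma 2(b). ∎

**Remark:** As $k\delta\to0$, one may take $\ell=\ln\frac1{k\delta}+\ln\ln\frac1{k\delta}+o(1)$.

## VI. Composition Below the Threshold

From here on $\epsilon$ and $\delta$ are fixed, and $c,C$ denote positive constants that depend only on them.

Suppose $\delta\le\delta^*$. The relative entropy
$$r\ln\frac rp+(1-r)\ln\frac{1-r}q$$
decreases from $-\ln(2\sqrt{pq})$ to $0$ as $r$ runs over $[\frac12,p]$. By (1), it equals $\lambda$ at a unique $r\in[\frac12,p)$. For this $r$, define
$$v=(2r-1)\eta,\qquad \theta=\frac12-\frac1{2\eta}\ln\frac r{1-r}. \tag{8}$$
Then $0<\theta\le\frac12$, and $v>0$ exactly when $\delta<\delta^*$. Moreover,
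$$p/s=re^{\theta(\eta-v)},\qquad q/s=(1-r)e^{-\theta(\eta+v)}. \tag{9}$$
To see this, take the logarithm of the ratio of the two sides in each equation. The two logarithms are equal by (8), and their average with weights $r$ and $1-r$ is zero by the choice of $r$.

Let $S_t$ be the walk from $0$ with steps $\eta-v$ and $-\eta-v$, taken with probabilities $r$ and $1-r$. It has mean zero, and its steps are bounded by $h=2\eta$. Put
$$Af(z)=\mathbb Ef(z+S_1),\qquad w_k(z)=e^{\theta z}U_k(vk-z),\qquad o_k(z)=e^{\theta z}\min\{1,e^{vk-z}\}.$$
By (9), recursion (3) becomes
$$w_{k+1}=\min\{o_{k+1},Aw_k\}. \tag{10}$$
Lemma 2(c) carries over to (10). Finally, let $\alpha_k=\frac3{2\theta}\ln k$.

### A. Preliminary Lemmas

We start with standard random walk estimates.

**Lemma 3.** *Let $m\ge1$.*

(a) *$\mathbb P(S_m=y)\le Cm^{-1/2}$ for all $y$. For each fixed $B$, we have $\mathbb P(S_m=y)\ge c_Bm^{-1/2}$ when $m$ is large, $|y|\le B\sqrt m$ and $y\in m(\eta-v)+h\mathbb Z$.*

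(b) *For $u\ge0$, $\mathbb P(u+S_t\ge0\text{ for all }t\le m)\le C(1+u)m^{-1/2}$. The same holds for $-S$.*

(c) *For some $B\ge1$, $\mathbb P(S_t\ge0\text{ for all }t\le m,\ \sqrt m/B\le S_m\le B\sqrt m)\ge cm^{-1/2}$.*

*Proof.* Part (a) is the local limit theorem for the binomial distribution.

For (b), assume $u\le\sqrt m$ and stop $u+S_t$ when it leaves $[0,\sqrt m]$. Apply optional stopping to $u+h+S_t$ and to its square. The probability of leaving at the top is at most $(u+h)/\sqrt m$, and the mean exit time is at most $C(u+h)\sqrt m$. Markov's inequality gives the claim.

For (c), let $\tau$ be the first time $S$ is negative. Optional stopping and (b) give
$$\mathbb E[S_m;\tau>m]=-\mathbb E[S_\tau;\tau\le m]\ge c,\qquad \mathbb E[S_m^2;\tau>m]\le C\,\mathbb E\min\{\tau,m\}\le C\sqrt m .$$
Values of $S_m$ outside $[\sqrt m/B,B\sqrt m]$ therefore contribute at most $C/B$ to the first expectation. For large $B$ the remaining values contribute at least $c/2$, and each is at most $B\sqrt m$. ∎

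Since $U_n$ is monotone, $w_n(z)\le e^{\theta h}w_n(z')$ whenever $z-h\le z'\le z$. With Lemma 3(a), this gives
$$A^mw_n(z)\le Cm^{-1/2}\int_{\mathbb R}w_n . \tag{11}$$

The next lemma bounds $w_k$ from above.

**Lemma 4.** *For $k\ge4$ and $u\ge0$, $\ w_k(u-\alpha_k)\le C(1+u)k^{-3/2}$.*

*Proof.* Given $\alpha\ge0$ and $m\ge1$, let $\tau$ be the first $t\ge0$ with $z+S_t<-\alpha$. Iterating (10) until time $\min\{\tau,m\}$ gives
$$w_{n+m}\le Kw_n+R, \tag{12}$$
where
$$Kf(z)=\mathbb E[f(z+S_m);\tau>m],\qquad R(z)=\mathbb E[e^{\theta(z+S_\tau)};\tau\le m].$$

Let $\phi(z)=(z+\alpha+h)_+$. We have $R(z)=e^{\theta z}$ for $z<-\alpha$, and $R(z)\le e^{-\theta\alpha}\mathbb P(\max_{t\le m}|S_t|>z+\alpha)$ otherwise. By Doob's inequality,
$$\int R\le Ce^{-\theta\alpha}\sqrt m,\qquad \int\phi R\le Ce^{-\theta\alpha}m .$$
By time reversal, the adjoint $K^*$ of $K$ is the same operator for the walk $-S$. Lemma 3(b) gives $K^*1\le Cm^{-1/2}\phi$, and optional stopping gives $K^*\phi\le\phi$.

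Now put
$$I_i=\int w_{2^i},\qquad J_i=\int(z+\alpha_{2^i}+h)_+\,w_{2^i}(z)\,dz.$$
Both are finite because $w_n\le o_n$. Use (12) with $n=m=2^i$ and $\alpha=\alpha_{2^i}$. Since $\alpha_{2^{i+1}}-\alpha_{2^i}$ is constant,
$$I_{i+1}\le C2^{-i/2}J_i+C2^{-i},\qquad J_{i+1}\le J_i+C2^{-i/2}+CI_{i+1}.$$
Hence $1+J_{i+1}\le(1+C2^{-i/2})(1+J_i)$. So $J_i$ is bounded and $I_i\le C2^{-i/2}$.

Finally, choose $n=2^i\in(k/4,k/2]$ and use (12) with $m=k-n$ and $\alpha=\alpha_k$. Here $R\le k^{-3/2}$. Apply Lemma 3(b) to the first $\lfloor m/2\rfloor$ steps and (11) to the rest. This gives
$$Kw_n(u-\alpha_k)\le C(1+u)m^{-1}I_i\le C(1+u)k^{-3/2}.\qquad∎$$

For the lower bound, we use an exact solution of the linear equation that is positive only between two fronts, near $-vt$ and $vt$.

**Lemma 5.** *Let $\delta<\delta^*$ and $B\ge1$. For large $t$, we have $w_t(z)\ge c_B/t$ whenever $\sqrt t/B\le z\le B\sqrt t$.*

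*Proof.* For $x=(2j-t)\eta$ with $j\in\mathbb Z$, let
$$\Psi_t(x)=\Bigl(\frac{\sqrt{pq}}s\Bigr)^te^{x/2}\left[\Bigl(\frac1{r(1-r)}-2\Bigr)\binom tj-\binom t{j-1}-\binom t{j+1}\right],$$
and let $\Psi_t(x)=0$ for all other $x$. Pascal's rule gives $\Psi_{t+1}=T\Psi_t$. Also $\Psi_t(-x)=e^{-x}\Psi_t(x)$, and $\Psi_t(x)\le0$ unless $0\le j\le t$.

For $0\le j\le t$, equation (9) gives
$$\Psi_t(x)=e^{\theta(x-vt)}\,\mathbb P(S_t=x-vt)\,g_t(x),$$
where
$$g_t(x)=\frac1{r(1-r)}-\frac{(t+1)(t+2)}{(j+1)(t-j+1)}=\frac{x_t^2-x^2}{r(1-r)\bigl(\eta^2(t+2)^2-x^2\bigr)}$$
and $x_t=\sqrt{v^2(t+1)(t+2)+\eta^2(t+2)}$.

Since $v>0$, we have $vt\le x_t\le vt+C$. Thus $\Psi_t(x)\le C$ for $x\ge0$, and by symmetry $\Psi_t\le CU_0$ everywhere. Lemma 2(c) now gives $U_t\ge c\Psi_t$.

Let $x=vt-z$ be a lattice point with $\sqrt t/B\le z\le2B\sqrt t$. For large $t$ we have $x\ge0$, so $x_t^2-x^2\ge zvt$ and $g_t(x)\ge c_Bt^{-1/2}$. By Lemma 3(a), $w_t(z)\ge c_B/t$. The inequality preceding (11) extends this to all $z$ in the stated range. ∎

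**Lemma 6.** *Let $\delta<\delta^*$. For large $k$, $\ w_k(-\alpha_k)\ge ck^{-3/2}$.*

*Proof.* Let $n=\lceil k/2\rceil$ and $m=k-n$, and take $B$ from Lemma 3(c). Put
$$\mathcal I=[-\alpha_k,vn],\qquad \mathcal J=[\sqrt n/(2B),B\sqrt n],$$
so that $\mathcal J\subset\mathcal I$ for large $k$. For a small constant $\gamma>0$, define
$$F_n=\frac\gamma n\mathbf 1_{\mathcal J},\qquad F_{t+1}=\mathbf 1_{\mathcal I}\,AF_t .$$
By Lemma 5, $F_n\le w_n$. Since $A$ preserves linear functions, induction gives
$$F_t(z)\le2B\gamma n^{-3/2}(z+\alpha_k+h)_+ .$$
On $\mathcal I$ this is at most $C\gamma n^{-3/2}e^{\theta(z+\alpha_k)}\le C\gamma e^{\theta z}$, while $o_t(z)=e^{\theta z}$ there for $t\ge n$. So $F_t\le o_t$ if $\gamma$ is small enough, independently of $k$. By comparison, $w_k\ge F_k$.

For large $k$, the event in Lemma 3(c) implies $S_m-\alpha_k\in\mathcal J$. Hence
$$F_k(-\alpha_k)\ge\frac\gamma n\Bigl(cm^{-1/2}-\mathbb P\bigl(\max_{t\le m}S_t>vn\bigr)\Bigr).$$
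The last probability is exponentially small in $k$ by Hoeffding's inequality. ∎

The last lemma treats fixed surveys, including at the threshold.

**Lemma 7.** *If $\delta\le\delta^*$, then $\epsilon_k^{\rm fix}=vk+\frac1{2\theta}\ln k+O(1)$.*

*Proof.* Let $d_m=\min\{x\ge0:H_m(x)\ge1\}$. By (7), $d_k\le\epsilon_k^{\rm fix}\le\max_{m\le k}d_m$. By (9),
$$H_m(vm-z)=e^{-\theta z}A^mw_0(z).$$
For large $m$ and $|z|\le\sqrt m$, the factor $A^mw_0(z)$ lies between $cm^{-1/2}$ and $Cm^{-1/2}$. The upper bound is (11). The lower bound is Lemma 3(a), applied to the value of $S_m$ with $z+S_m\in[0,h)$. Hence $d_m=vm+\frac1{2\theta}\ln m+O(1)$. ∎

### B. Main Result

**Theorem 3.** *Let $\delta<\delta^*$, and let $v$ and $\theta$ be given by (8). Then*
$$\epsilon_k=vk+\frac3{2\theta}\ln k+O(1),\qquad \epsilon_k^{\rm fix}=vk+\frac1{2\theta}\ln k+O(1).$$

*Proof.* By Lemma 4, $U_k(vk+\alpha_k-u)\le C(1+u)e^{-\theta u}$. This is less than $1$ for a large constant $u$, so $\epsilon_k\ge vk+\alpha_k-u$. By Lemma 6, $U_k(vk+\alpha_k)\ge c$, so Lemma 2(d) gives $\epsilon_k\le vk+\alpha_k+C$. The second statement is Lemma 7. ∎

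## VII. Composition at the Threshold

When $\delta=\delta^*$, we have $r=\theta=\frac12$ and $v=0$. The two fronts no longer separate at a linear rate, and the logarithmic law fails for adaptive surveys.

**Theorem 4.** *Let $\delta=\delta^*$. Then*
$$\epsilon_k\sim\Bigl(\frac{3\pi^2\eta^2k}4\Bigr)^{1/3},\qquad \epsilon_k^{\rm fix}=\ln k+O(1).$$

*Proof.* The second statement is Lemma 7. For the first, note that $S$ is now the symmetric walk with steps $\pm\eta$, that $w_k$ is even, and that $o_k(z)=e^{-|z|/2}$.

*1) Lower bound.* For $\ell>0$, let $\phi(z)=\cos\frac{\pi z}{2(\ell+\eta)}$. Then $A\phi=\phi(\eta)\phi$. Also $\phi\ge0$ on $[-\ell-\eta,\ell+\eta]$, and $\phi\ge\eta/(\ell+\eta)$ on $[-\ell,\ell]$. From any starting point, the walk therefore stays in $[-\ell,\ell]$ for $m$ steps with probability at most $(1+\ell/\eta)\phi(\eta)^m$. Iterating (10) until it leaves gives
$$\sup w_{k+m}\le e^{-\ell/2}+(1+\ell/\eta)\,\phi(\eta)^m\sup w_k .$$

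For $i\ge0$, take $\ell=(i+1)^2+2$, and let $m_i$ be the least $m$ with $(1+\ell/\eta)\phi(\eta)^m\le\frac12e^{-i-1/2}$. Put $t_i=m_0+\dots+m_{i-1}$. Then
$$m_i\sim\frac{8i^5}{\pi^2\eta^2},\qquad t_i\sim\frac{4i^6}{3\pi^2\eta^2}. \tag{13}$$
By induction, $\sup w_{t_i}\le e^{-i^2/2}$. Since $w_k(\epsilon_k)=e^{-\epsilon_k/2}$, we get $\epsilon_{t_i}\ge i^2$.

*2) Upper bound.* Let $N=\lfloor i^2/\eta\rfloor+1$, and kill the walk when it reaches $\pm N\eta$. For even $m$, it is at $0$ after $m$ steps with probability at least $N^{-1}\cos^m\frac\pi{2N}$. Indeed, this is the principal term of the spectral expansion, and all the terms are non-negative.

For $i\ge i_0$, with $i_0$ large, let $m_i'$ be the largest even $m$ for which this bound is at least $e^{-i-1/2}$. Put $t_i'=m'_{i_0}+\dots+m'_{i-1}$. These sequences also satisfy (13).

The killed evolution of $e^{-i^2/2}\mathbf 1_{\{0\}}$ is supported in $[-i^2,i^2]$ and bounded by $e^{-i^2/2}$, so it stays below $e^{-|z|/2}$. Starting from $w_0(0)=1$, comparison and induction give
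$$w_{t_i'}(0)\ge e^{-i^2/2}. \tag{14}$$

For $|z|<\epsilon_k$ we have $w_k(z)=Aw_{k-1}(z)\ge Aw_k(z)$. Let $j=\lceil\epsilon_k/\eta\rceil$. The differences $w_k(n\eta)-w_k((n+1)\eta)$ are then non-decreasing for $0\le n<j$, and the last is at most $w_k((j-1)\eta)$. Hence
$$w_k(0)\le j\,w_k((j-1)\eta)\le je^{-(j-1)\eta/2}.$$
With (14), this gives $\epsilon_{t_i'}\le(1+o(1))\,i^2$.

Since $\epsilon_k$ is non-decreasing, the two bounds and (13) prove the theorem. ∎

## VIII. Composition Above the Threshold

In the remaining case, one value of the total $\epsilon$ serves for surveys of every length. Define
$$y_0=1,\qquad y_1=e^\epsilon,\qquad y_{n+1}=(e^\epsilon+1)y_n-e^\eta y_{n-1}.$$
The characteristic polynomial has discriminant $(s^2-4pq)/q^2$, which is negative when $\delta>\delta^*$ by (1). The sequence then oscillates, so there is a first index $N$ with $y_N\le0$.

**Theorem 5.** *Let $\delta>\delta^*$. Then $\epsilon_k$ is non-decreasing with limit*
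$$\epsilon_\infty=\ln\max_{0\le n<N}y_n,$$
*and $\epsilon_k^{\rm fix}=0$ for all large $k$.*

*Proof.* Put $f_{-1}=1$ and $f_n=e^{-n\eta}y_n$ for $n\ge0$. Then
$$pf_{n+1}+qf_{n-1}=sf_n\qquad(n\ge0). \tag{15}$$
Equivalently, $p(f_{n+1}-f_n)=q(f_n-f_{n-1})-\delta f_n$. Hence $1=f_0\ge f_1\ge\dots\ge f_N$.

*1) Upper bound.* For integers $n$, let $F(\epsilon_\infty-n\eta)$ equal $1$ if $n<0$, and $f_n$ if $0\le n<N$. Let $F=0$ elsewhere. The definition of $\epsilon_\infty$ gives $F\le U_0$, and (15) with $f_N\le0$ gives $F\le TF$. By Lemma 2(c), $U_k(\epsilon_\infty)=1$ for every $k$.

*2) Lower bound.* Let $0\le x<\epsilon_\infty$, and choose $1\le n<N$ with $e^x<y_n$. Let $\tau$ be the first time $L_t/\eta$ hits $-1$ or $n$. By (15), $s^{-t}f_{L_t/\eta}$ is a positive martingale up to time $\tau$. Fatou's lemma gives $\mathbb E[s^{-\tau}f_{L_\tau/\eta}]\le1$, and in particular $\mathbb Es^{-\tau}<\infty$.

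Now $U_0(x+\eta)=f_{-1}$ and $U_0(x-n\eta)<f_n$, so $\mathbb E[s^{-\tau}U_0(x-L_\tau)]<1$. By dominated convergence, the same holds for $\min\{\tau,k\}$ when $k$ is large. Lemma 2(b) then gives $\epsilon_k>x$.

*3) Fixed surveys.* By (4), we must show that $s^{-j}H_m((i-j)\lambda)\ge1$ whenever $m+i+j$ is large. The expression is symmetric in $i$ and $j$, so assume $i\ge j$. Keeping only the central binomial term gives
$$H_m(0)\ge\frac{e^{-\eta/2}}{m+1}\Bigl(\frac{2\sqrt{pq}}s\Bigr)^m .$$
By (1), this is at least $1$ for all $m$ from some $m_0$ onwards, which settles those $m$.

Let $m<m_0$. If $(i-j)\lambda\ge m_0\eta$, then $H_m((i-j)\lambda)=s^{-m}\ge1$. Otherwise $j\ge k/2-C$, and $s^{-j}H_m(0)\ge1$ for large $k$. ∎

**Example 1.** We illustrate Theorems 2–5. In each case the total $\delta$ is $1-(1-\delta)^k$, at which general mechanisms need a total $\epsilon$ of $k\epsilon$.

1. $\epsilon=0.01$, $\delta=10^{-9}$, $k=10^4$: Theorem 2 applies with $\ell=14.2$ and gives $\epsilon_k<5.9$, against $k\epsilon=100$.
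2. $\epsilon=\ln2$, $\delta=\frac1{100}$: Here $\delta^*=\frac1{13}$, so Theorem 3 applies, with $v\approx0.145$ and $\theta\approx0.207$. The general rate is $\ln2\approx0.693$ per answer.
3. $\epsilon=\ln2$, $\delta=\frac1{13}$: Here $\eta=\ln\frac94$, and $\epsilon_k/k^{1/3}$ tends to approximately $1.695$.
4. $\epsilon=\ln2$, $\delta=\frac14$: The sequence $y_n$ begins $1,2,3,3,0$. Every survey of length $k$ is therefore $(\ln3,\,1-(3/4)^k)$-differentially private. Since $U_2(x)=\frac23+\frac19e^x$ for $2\le e^x\le3$, the value $\ln3$ is optimal for every $k\ge2$.

## IX. Conclusions

Composition of $(\epsilon,\delta)$-differentially private yes/no answers is an optimal stopping problem among the three mechanisms that [2] found optimal for estimation. Its solution improves on the general bound and removes the slack from advanced composition. With a third possible answer, the slack is needed again.

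Two limits on the practical gain should be noted. At a given total $\epsilon$, the saving in total $\delta$ is at most a factor of two, by Corollary 1. In Theorems 3–5 the total $\delta$ tends to one, so Theorems 1 and 2 are the results to use when $k\delta$ is small. We have not treated privacy parameters that vary between rounds, where the argument for postponing the one-sided rounds no longer applies.
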